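# Multi-Objective Multi-Agent Bandits: The Exact Average-Case Cost of Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair learning in the multi-objective multi-agent bandit model of Wang and Xu, where agents with heterogeneous reward vectors communicate over random graphs. They bound Pareto regret by $O(\log T)$ and Nash Social Welfare (NSW) regret by $\tilde O(T^{3/4})$. They attribute the difference to fairness, but give no lower bound. We determine how small NSW regret can be when the instance is drawn at random, as in their experiments. For Bernoulli rewards, spanning preference vectors and any continuous prior density supported away from $0$ and $1$, the optimal expected NSW regret is $(C^*+o(1))\log^2T$, with an explicit constant $C^*$. The lower bound holds even for a central controller, and a decentralized algorithm attains it on every connected network. With one agent and one objective, $C^*$ is Lai's constant. With several objectives, an arm can enter the fair distribution continuously, which produces two new terms. Expected Pareto regret can then be $O(\log T)$, so fairness is more expensive on average by a factor of order at least $\log T$.

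## 1 Introduction

In a multi-armed bandit, a learner must collect reward while finding out which arms are good. In a heterogeneous multi-agent bandit, the value of an arm is an average over agents, and each agent can sample only its own term of that average. When rewards are vectors, agents may also disagree about how the coordinates should be weighed.

Wang and Xu [15] combine these features and consider two goals. An efficient learner should pull Pareto optimal arms. A fair learner should play the distribution over arms that maximizes the product of the agents' utilities. Their guarantee for the second goal is much weaker than for the first. Two upper bounds, however, cannot show that one problem is harder than the other.

Their experiments draw the arm means at random and report the mean regret, which estimates the *Bayes regret*. For scalar bandits, Lai [11] showed that the optimal Bayes regret has order $\log^2T$, because the best arm changes abruptly when two means cross. Nash welfare is curved, and its maximizer often moves continuously, so Lai's argument does not settle the fair problem.

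This leads to two questions. (1) How far can the NSW guarantee be improved on random instances? (2) Does a cost of fairness remain once both goals are pursued optimally?

### 1.1 Contributions

We prove that every policy has Bayes NSW regret at least $(C^*-o(1))\log^2T$ (Theorem 1). The constant, given in (1), accounts for three costs: deciding between two competing supports, deciding that an arm deserves no weight, and estimating a small positive weight.

We give a decentralized algorithm, **Test-and-Track**, which shows that this constant is exact for any number of agents, arms and objectives (Theorem 2). To our knowledge, even the order of the optimal Bayes NSW regret was unknown. This includes the centralized model of [8], where the published guarantees have order $\sqrt T$ [8, 9].

For comparison, we note that the argument of Guan and Xu [7] gives Bayes Pareto regret $O(\log T)$. Together with Theorem 1, this separates fairness from efficiency. Related work is reviewed in Appendix A.1.

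## 2 Problem Formulation

There are $N$ agents, $K\ge2$ arms, $D$ objectives and $T$ rounds. When agent $i$ pulls arm $k$, it observes $D$ independent Bernoulli variables with mean vector $\mu_{i,k}$. The *centered mean* of arm $k$ is $\mu_k=\frac1N\sum_i\mu_{i,k}$.

In each round, each edge of a connected base graph is present independently with probability $p>0$. Agents exchange messages of unrestricted size over the present edges.

The instance $\mu=(\mu_{i,k})$ is drawn from a known density $f$. We assume that $f$ is continuous on $\mathbb R^{NKD}$ and vanishes outside $[\eta,1-\eta]^{NKD}$ for some $\eta>0$.

The generator in [15] adds independent uniform perturbations of size `het_scale` to base means that are uniform on $[0.2,0.8]$, and then clips. If $0<$ `het_scale` $\le0.15$, clipping never occurs. The density is then proportional to a product of lengths of intersections of intervals, so it is continuous.

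Throughout, $L=\log T$, and all other model parameters are fixed as $T\to\infty$. Constants $c,C>0$ may depend on these parameters, and $a\asymp b$ means $cb\le a\le Cb$. Norms are Euclidean.

### 2.1 Multi-Objective Pareto Setting

The Pareto gap of arm $k$ is the infimum of the $\epsilon>0$ such that no centered mean dominates $\mu_k+\epsilon\mathbf 1$. Pareto regret is the sum of these gaps over all pulls by all agents.

### 2.2 Nash Social Welfare Setting

The preference vectors $w_1,\dots,w_N$ are known probability vectors that span $\mathbb R^D$. The Dirichlet preferences of [15] span almost surely when $N\ge D$. For a distribution $\pi$ over arms, write $\mu\pi=\sum_k\pi_k\mu_k$. Its Nash Social Welfare is $F(\mu\pi)$, where
$$F(x)=\prod_{j=1}^N w_j^\top x .$$
Since $\log F$ is strictly concave, $F$ has a unique maximizer $x^*$ on the convex hull of the centered means.

In round $t$, agent $i$ chooses a distribution $\pi_i^t$ and draws its arm from it. We set
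$$r_\mu(\pi)=F(x^*)-F(\mu\pi),\qquad R_T(\mu)=\mathbb E_\mu\sum_{i,t}r_\mu(\pi_i^t),\qquad \mathrm{BR}_T=\int R_T(\mu)f(\mu)\,d\mu .$$

The gap of arm $l$ is $g_l=\nabla F(x^*)^\top(x^*-\mu_l)\ge0$. An instance is *generic* if the arms with zero gap have affinely independent centered means, and $x^*$ is a convex combination of these with positive weights. These arms form the *support*, and the optimal distribution $\pi^*$ is then unique. Almost every instance is generic (Appendix A.2).

## 3 A Lower Bound on NSW Regret

### 3.1 Methodology

The expensive instances lie near the surfaces on which the support changes. Let $\mu_{-k}$ be the instance with arm $k$ deleted, and let $x_{-k}$ be its optimum. Put
$$\theta=\nabla F(x_{-k}),\qquad s_k(\mu)=\theta^\top(\mu_k-x_{-k}).$$
Arm $k$ improves welfare exactly when $s_k>0$. If $s_k\le0$, then $x^*=x_{-k}$ and $g_k=-s_k$.

We call $\{s_k=0\}$ *wall $k$*. For fixed $\mu_{-k}$, it is a hyperplane in the local means of arm $k$. The prior induces on it the finite measure $\omega_k$ defined by
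$$\int\psi\,d\omega_k=\int d\mu_{-k}\ \frac{\sqrt N}{|\theta|}\int_{\{s_k=0\}}\psi f\ d\mathrm{vol}_{ND-1}.$$
Its total mass is the density of $s_k$ at zero.

Suppose $\mu_{-k}$ is generic, with support $S$ and weights $\pi^\circ$. Set $\beta_k=3$ if $|S|<D$, and $\beta_k=2$ if $|S|=D$. A point of wall $k$ is *regular* if it is of one of the following two kinds.

* **Entry point.** Here $|S|<D$, and $\mu_k$ is outside the affine hull of $(\mu_l)_{l\in S}$. As the wall is crossed, the weight of arm $k$ grows continuously from zero.
* **Swap point.** Here $|S|=D$, so $\mu_k=\sum_{l\in S}a_l\mu_l$ with $\sum_la_l=1$. We require $a_l/\pi^\circ_l$ to have a unique maximizer $k'$. As the wall is crossed, arm $k$ replaces arm $k'$.

Let $\sigma_i^2=\sum_d\theta_d^2\,\mu_{i,k,d}(1-\mu_{i,k,d})$. This is the variance of agent $i$'s reward from arm $k$ in direction $\theta$. Define
$$A_k=\Big(\frac1N\sum_i\sigma_i\Big)^2,\qquad B_k=\frac1N\sum_i\sigma_i^2,$$
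$$C^*=\sum_{k=1}^K\left[\int_{\text{entry}}\Big(\frac{A_k}3+\frac{B_k}{12}\Big)d\omega_k+\int_{\text{swap}}\frac{A_k}2\,d\omega_k\right].\tag{1}$$

### 3.2 Analysis

#### 3.2.1 Key Decomposition and Error Bounds

Near a wall, the regret is governed by the weight $q$ placed on arm $k$. Let $\Psi_\mu(q)=\min\{r_\mu(\pi):\pi_k=q\}$.

**Lemma 1 (Local structure).** *Regular points have full $\omega_k$-measure. Let $\mu^0$ be one. For $\mu$ near $\mu^0$ and $q\in[0,\bar q]$, with $\bar q>0$ small, $\Psi_\mu(q)$ is attained at a distribution $\pi(q,\mu)$ on $S\cup\{k\}$. This distribution is smooth in $q$ and the centered means of these arms, and gives weight at least $c$ to each arm of $S$. Write $s=s_k(\mu)$. The following hold as $(\mu,q)\to(\mu^0,0)$.*

1. *If $s<0$, then $\Psi_\mu(q)\le(1+o(1))|s|q+Cq^2$, and the last term is absent at a swap point. Moreover, $\Psi_\mu(q)\ge(1-C|s|)|s|q$ for all $q\in[0,1]$.*
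2. *At an entry point, there are $\kappa>0$ and a smooth function $z(\mu)=(1+o(1))s/\kappa$ such that, for $s>0$,*
$$\Psi_\mu(q)=(1+o(1))\tfrac\kappa2(q-z)^2 .$$
*For $s>0$, also $\Psi_\mu(q)\ge c(q-z)^2$ on $[0,1]$, and $\Psi_\mu$ is nondecreasing on $[z,1]$.*
3. *At a swap point, $\Psi_\mu(q)\asymp s$ for $s>0$ and $q\le\bar q/2$. The point is also a swap point of wall $k'$, and $-s_{k'}/s_k\asymp1$ near it.*

*Except as in part 3, $\mu^0$ lies on no other wall.*

The main estimate concerns a line that crosses a wall. Let $v=(v_1,\dots,v_N)$ perturb only the local means of arm $k$, and suppose $\frac1N\sum_i\theta^\top v_i=1$. Then $s_k(\mu^0+uv)=u$. At $u=0$, one pull of arm $k$ by agent $i$ carries Fisher information
$$I_i=\sum_d\frac{v_{i,d}^2}{\mu^0_{i,k,d}(1-\mu^0_{i,k,d})}.$$

**Lemma 2 (Regret along a line).** *Let $\mu^0$ be regular with $f(\mu^0)>0$. Let $\delta>0$ be small and put $R(u)=R_T(\mu^0+uv)$. Consider any sequence of horizons and policies with $\int_{-\delta}^\delta R\le L^3$. Then*
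$$\liminf\frac1{L^2}\int_{-\delta}^0R\ \ge\ \frac1{\beta_k\max_iI_i}.$$
*At an entry point, also*
$$\liminf\frac1{L^2}\int_0^\delta R\ \ge\ \frac1{12\cdot\frac1N\sum_iI_i}.$$

#### 3.2.2 Regret Bound

Integrating Lemma 2 over the walls, in the least favorable directions, gives the lower bound. The proofs are in Appendices A.2 and A.3.

**Theorem 1 (Lower bound).** *Every sequence of policies satisfies $\liminf \mathrm{BR}_T/\log^2T\ge C^*$. This holds even if all observations are shared instantly.*

We have $C^*>0$ whenever $f$ is positive at an instance whose centered means all coincide. Indeed, for every nearby $\mu_{-k}$, the wall passes close to that instance.

The generator of [15] has this property for `het_scale` $\le0.15$. Their experiments use the value $0.2$ with clipping. That prior dominates $(3/4)^{NKD}$ times the prior for $0.15$, so it also forces Bayes regret $\Omega(\log^2T)$.

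#### 3.2.3 Discussion and Comparison

The table shows the regret paid at distance $u=|s_k|$ from a wall, and its integral over $u$. The positive side of a swap is counted as the negative side of wall $k'$.

| Side of the wall | Regret | Range of $u$ | Integral |
|---|---|---|---|
| swap, $s_k<0$ | $2A_k\log(Tu^2)/u$ | $u>T^{-1/2}$ | $A_kL^2/2$ |
| entry, $s_k<0$ | $2A_k\log(Tu^3)/u$ | $u>T^{-1/3}$ | $A_kL^2/3$ |
| entry, $s_k>0$ | $B_k\log(Tu^3)/(2u)$ | $u>T^{-1/3}$ | $B_kL^2/12$ |

If $D=1$, only the first row occurs, and for $N=1$ we recover Lai's formula. If $K\le D$, only the other two rows occur.

Heterogeneity enters through the inequality $A_k\le B_k$. To rule an arm out, noisier agents can take more of the samples, as in Neyman allocation [13]. This gives $A_k$. Once the arm belongs to the fair distribution, all agents must play it at nearly the same rate. This gives $B_k$.

## 4 Test-and-Track

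### 4.1 Methodology

Agents forward everything they know. With probability $1-O(T^{-3})$, every base edge appears in every block of $\lceil4L/p\rceil$ rounds. Each observation then reaches all agents within $\ell=(N+1)\lceil4L/p\rceil$ rounds. We call observations that are at least $\ell$ rounds old the *common data*.

The algorithm uses only the common data. We analyze the ideal run in which these are always available, which changes the regret by $o(1)$.

Fix a small $\epsilon>0$. For each $k$, fix a compact set $\mathcal K_k$ of regular points of wall $k$ on which $f>0$. Let $\mathcal K=\bigcup_k\mathcal K_k$ and $\lambda=L^{-1/5}$. There are two subroutines.

**Posterior sampling.** Discard all earlier data, and condition the prior on the event that this subroutine is called. Each agent pulls each arm $\ell$ times and plays $\ell$ more rounds arbitrarily. In every later round, each agent draws $\tilde\mu$ from the posterior given the common data and plays $\pi^*(\tilde\mu)$.

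**A pass for arm $k$ at a regular point $\mu^0$.** The quantities $S$, $\sigma_i$, $\kappa$ and $\beta=\beta_k$ are evaluated at $\mu^0$. To *play rate $q$* means to play $\pi(q,\check\mu)$. Here $\check\mu_l$ is the average of the agents' empirical means of arm $l$ in all common data, projected onto a small fixed ball around $\mu^0_l$.

Let $y=\kappa z$ at an entry point and $y=s_k$ at a swap point. Using a cutoff, extend $y$ to a smooth function of the centered means of $S\cup\{k\}$. Choose $C_0$ so that $|y|\le C_0\lambda$ within distance $3\lambda$ of $\mu^0$.

A pass has weights $\alpha_i$ with $\sum_i\alpha_i=N$. It runs in epochs $m=0,1,\dots$, with
$$n_m=(1+\epsilon)^mL,\qquad V=\frac{1+\epsilon}{N^2}\sum_i\frac{\sigma_i^2}{\alpha_i},\qquad \Lambda_m=\log_+\big(T/n_m^{\beta/2}\big).$$

In epoch $m$, agent $i$ plays rate $\alpha_iq_m$. The epoch ends once the common data of the pass contain, for each agent $i$, at least $\lceil\alpha_in_m\rceil$ rewards of arm $k$ and $\lceil L^{1/6}n_m\rceil$ rewards of each arm of $S$. Let $\hat y_m$ be the plug-in estimate of $y$ from exactly these first rewards, clipped to $[-C_0\lambda,C_0\lambda]$.

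If $\hat y_m\le-\sqrt{2V\Lambda_m/n_m}$, the pass *drops* arm $k$, and all agents play rate $0$ until the horizon. There are two kinds of pass.

* A **test pass** uses $\alpha_i\propto\sigma_i$, so $NV=(1+\epsilon)A_k$. Its rate is $q_m=n_m^{-1/2}$ at an entry point and $q_m=\lambda$ at a swap point. It stops and *accepts* if $\hat y_m\ge L^{1/4}n_m^{-1/2}$.
* A **tracking pass** uses $\alpha_i=1$, so $NV=(1+\epsilon)B_k$. Its rate is $q_m=\max\{\hat y_{m-1}/\kappa,\ n_m^{-1/2}\}$, with $\hat y_{-1}=0$.

> **Algorithm 1: Test-and-Track**
>
> 1. Each agent pulls each arm $\lceil L^{3/2}\rceil$ times. After $\ell$ more rounds, form the empirical instance.
> 2. If no point of $\mathcal K$ is within $2\lambda$ of it, switch to posterior sampling. Otherwise select such a point $\mu^0\in\mathcal K_k$ by a fixed rule.
> 3. Run a test pass for $k$.
> 4. If it accepts and $\mu^0$ is an entry point, run a tracking pass for $k$.
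> 5. If it accepts and $\mu^0$ is a swap point, run a test pass for $k'$. If that pass also accepts, switch to posterior sampling.

### 4.2 Analysis

#### 4.2.1 Key Decomposition and Error Bounds

Posterior sampling handles the instances that are far from all walls or near an irregular point.

**Lemma 3 (Posterior sampling).** *There is a function $H=H_T$ on generic instances, with values in $[1,T]$, such that the following hold.*

1. *For every prior $\Pi$ on generic instances in $[\eta,1-\eta]^{NKD}$, posterior sampling has Bayes regret at most $CL\,\mathbb E_\Pi H$. The constant does not depend on $\Pi$.*
2. *Under $f$, we have $\mathbb EH=O(L)$. Moreover, $\limsup L^{-1}\mathbb E[H\mathbf 1\{\mathrm{dist}(\mu,\mathcal K)\ge\lambda\}]$ can be made arbitrarily small by the choice of $\mathcal K$.*

The passes attain the costs in the table. Define
$$U_k(\mu)=\Big(2A_k\mathbf 1\{s_k<0\}+\tfrac12B_k\mathbf 1\{s_k>0,\ \beta_k=3\}\Big)\frac{\log_+(T|s_k|^{\beta_k})}{|s_k|}.$$
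The *rate cost* is the sum of $\Psi_\mu(q)$ over all agents and rounds in which a rate $q$ is played, where $\Psi_\mu$ refers to the arm of the current pass.

**Lemma 4 (Cost near a wall).** *Suppose Step 2 selects $\mu^0\in\mathcal K_k$, with $|\mu-\mu^0|\le3\lambda$ and $s_k\ne0$. There is a constant $C_1$ such that the expected rate cost is at most*
$$\begin{cases}(1+O(\epsilon))\sum_lU_l(\mu)+O(L^{3/4}/|s_k|)+o(L^2)&\text{if }|s_k|\ge C_1T^{-1/\beta},\\[2pt] O(LT^{1/\beta})&\text{otherwise.}\end{cases}$$
*Step 5 calls posterior sampling with probability $o(1)$. These bounds are uniform in $\mu$ and $\mu^0$.*

The constant in $O(\epsilon)$ is always absolute. The other constants in Lemma 4 may depend on $\epsilon$ and $\mathcal K$.

#### 4.2.2 Regret Bound

**Theorem 2 (NSW regret of Test-and-Track).** *For every $\zeta>0$, there are $\epsilon$ and $\mathcal K$ such that Test-and-Track has $\limsup\mathrm{BR}_T/\log^2T\le C^*+\zeta$. Hence, for every connected base graph and every $p>0$,*
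$$\inf_{\text{policies}}\mathrm{BR}_T=(C^*+o(1))\log^2T.$$

The proof is in Appendices A.4 and A.5.

#### 4.2.3 Discussion and Comparison

Neither the graph nor $p$ appears in $C^*$. The proofs also never use that the number of preference vectors equals the number of sampling agents. With one sampler and $w_j=e_j$, they give the optimal Bayes regret in the model of [8] with independent Bernoulli rewards. There $A_k=B_k$, so entry points have coefficient $5/12$.

The following comparison is a direct adaptation of [7]. We include its proof in Appendix A.6 for completeness.

**Proposition 1.** *If $D\ge2$, some decentralized policy has Bayes Pareto regret $O(\log T)$.*

Thus, when $D\ge2$ and $C^*>0$, fair learning is more expensive than efficient learning by a factor $\Omega(\log T)$. At the same time, its optimal average regret is far below $T^{3/4}$.

Our results are asymptotic, use a known prior and horizon, and do not address worst-case regret. We make no claim about the computational cost of Test-and-Track or its performance at short horizons.

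## A Technical Appendices

### A.1 Related Work

**Fair multi-agent bandits.** Hossain, Micha and Shah [8] introduced regret for the Nash product, and Jones, Nguyen and Nguyen [9] improved their bounds. Zhang, Deo-Campo Vuong and Luo [16] treat the geometric mean. Wang and Xu [15] add preference vectors, heterogeneity and the network model of [12]. All of these NSW guarantees are worst-case. Bandits with concave objectives [1, 3] evaluate the time-averaged play, whereas NSW regret charges each round separately.

**Bayes regret.** The closest earlier result is Lai's [11], which gives the exact $\log^2T$ asymptotics for scalar bandits. See [10, 2] for later developments. Our swap term is a heterogeneous vector version of his result, and $\Lambda_m$ with $\beta=2$ is, to first order, his exploration boundary. We know of no earlier version of the two entry terms.

**Techniques.** We use change of measure in the form of [5]. The use of the van Trees inequality [6] for logarithmic regret lower bounds is familiar from dynamic pricing [4]. In our setting the information itself depends on the policy and must be bounded through its regret. Our analysis of Thompson's posterior sampling rule starts from the exchangeability argument of [14].

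### A.2 Geometry of the Optimum and Proof of Lemma 1

Let $G=\log F$ and $\mathcal X=[\eta/2,2]^D$. On $\mathcal X$ we have $F\asymp1$ and $|\nabla F|\asymp1$. Since the preferences span, the eigenvalues of $-\nabla^2G=\sum_jw_jw_j^\top/(w_j^\top x)^2$ are also $\asymp1$. Taylor's formula for $G$ at $x^*$ gives
$$r_\mu(\pi)\asymp\sum_lg_l\pi_l+|\mu\pi-x^*|^2.\tag{2}$$

**Generic instances and regular points.** Take a minimal set $S$ of arms whose convex hull contains $x^*$. Its means are affinely independent, their weights are positive, and their gaps vanish. The point $x^*$ maximizes $F$ on this hull, so it is determined by these means. For $l\notin S$, the condition $g_l=0$ therefore confines $\mu_l$ to a hyperplane. Taking a union over $S$ and $l$ shows that almost every instance is generic.

Given a generic $\mu_{-k}$, the irregular values of $\mu_k$ lie in finitely many proper affine subspaces of the hyperplane $s_k=0$. Hence regular points have full $\omega_k$-measure.

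**The constrained optimum.** At $\mu^0$, the function $G(\mu\pi)$ is strongly concave in the weights on $S$, and its maximizer has positive weights. The implicit function theorem gives a smooth maximizer $\pi(q,\mu)$ over weights on $S\cup\{k\}$ with $\pi_k=q$, for small $q$ of either sign.

The other arms have positive gaps at $\mu^0$. By continuity of the optimality conditions, $\pi(q,\mu)$ is optimal among all distributions with $\pi_k=q\ge0$. Put $\phi_\mu(q)=F(\mu\pi(q,\mu))$. The envelope theorem gives $\phi_\mu'(0)=s$.

If $s<0$, then $\Psi_\mu(q)=\phi_\mu(0)-\phi_\mu(q)\le|s|q+Cq^2$. Concavity gives $G(\mu\pi)\le G(x^*)-|s|\pi_k/F(x^*)$ for every $\pi$. Exponentiating proves the lower bound in part 1.

**Entry points.** At $\mu^0$, the point $\mu\pi(q,\mu)$ is at distance at least $cq$ from the affine hull of $S$. This hull contains $x^*$, so (2) gives $\kappa:=-\phi_{\mu^0}''(0)>0$.

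Let $z(\mu)$ be the root of $\phi_\mu'$ near zero. It is smooth, and $z=(1+o(1))s/\kappa$ by the mean value theorem. The function $q\mapsto F(x^*)-\Psi_\mu(q)$ is log-concave on $[0,1]$. For $s>0$, its local maximum at $z$ is therefore global, and it is nonincreasing afterwards. Taylor's formula on $[0,\bar q]$ and monotonicity on $[\bar q,1]$ prove part 2.

**Swap points.** If $s=0$, then $\mu_k$ lies in the affine hull of $S$, so $\phi_\mu$ is constant. The smooth function $\phi_\mu(q)-\phi_\mu(0)$ thus vanishes when $s=0$ and when $q=0$. Taking $s$ as a local coordinate and using $\phi_\mu'(0)=s$, we obtain
$$\phi_\mu(q)-\phi_\mu(0)=sq\,(1+O(q)).$$
This removes the quadratic term in part 1. For $s>0$ and $q\le\bar q/2$, it also gives $\Psi_\mu(q)\ge\phi_\mu(\bar q)-\phi_\mu(q)\ge cs$. Conversely, concavity of $G$ at $x_{-k}$ gives $\Psi_\mu(q)\le F(x^*)-F(x_{-k})\le Cs$.

At $\mu^0$, the optimal distributions form the segment $\pi_k=q$, $\pi_l=\pi_l^\circ-qa_l$. One endpoint omits only $k$, and the other omits only $k'$. The situation is therefore symmetric in these two arms.

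Near $\mu^0$, both $s_k$ and $s_{k'}$ are smooth with nonzero gradient. Both vanish exactly when the $D+1$ means are affinely dependent, so their ratio extends to a smooth nonvanishing function. They cannot both be negative: $s_k<0$ excludes arm $k$ from every optimum, while $s_{k'}<0$ gives an optimum that uses it. This proves part 3.

**Other walls.** For $l\notin S\cup\{k\}$, we have $s_l(\mu^0)=-g_l<0$. For $l\in S$, the equality $s_l(\mu^0)=0$ requires an optimal distribution that omits $l$. At an entry point the optimal distribution is unique, so there is no such $l$. At a swap point, only $l=k'$ qualifies. ∎

### A.3 Proof of the Lower Bound

**Proof of Lemma 2.** Fix a small $\epsilon>0$, on which constants may depend. Let $\beta=\beta_k$ and $\mathcal J=[T^{-1/\beta+\epsilon},T^{-\epsilon}]$. Then
$$\int_{\mathcal J}\log(Tu^\beta)\frac{du}u=\Big(\frac1{2\beta}-O(\epsilon)\Big)L^2.\tag{3}$$

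*Negative side.* Call $u\in\mathcal J$ *good* if $R(-u)+R(\epsilon u)\le L^4/u$. By Markov's inequality, the other points have $du/u$-measure $O(1/L)$. They contribute $O(1)$ to (3).

Fix a good $u$. Let $\mathcal E$ be the event that $\pi^t_{i,k}\le c_1u^{\beta-2}$ for at least half of the pairs $(i,t)$. Choose $c_1$ small enough. By Lemma 1, each such pair costs at least $cu^{\beta-1}$ under the parameter $\epsilon u$. Each other pair costs at least $cu^{\beta-1}$ under $-u$. Hence
$$\mathbb P_{\epsilon u}(\mathcal E)+\mathbb P_{-u}(\mathcal E^c)\le\frac{CL^4}{Tu^\beta}.$$
Since $Tu^\beta\ge T^{\beta\epsilon}$, data processing gives
$$\mathrm{KL}(\mathbb P_{-u}\|\mathbb P_{\epsilon u})\ge\mathbb P_{-u}(\mathcal E)\log\frac1{\mathbb P_{\epsilon u}(\mathcal E)}-\log2\ge(1-o(1))\log(Tu^\beta).$$

Let $M$ be the total number of pulls of arm $k$. By the chain rule, the same divergence is at most
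$$\tfrac12(1+o(1))(1+\epsilon)^2u^2\max_iI_i\cdot\mathbb E_{-u}M.$$
Lemma 1 gives $R(-u)\ge(1-o(1))u\,\mathbb E_{-u}M$. Therefore
$$R(-u)\ge(1-O(\epsilon))\frac{2\log(Tu^\beta)}{u\max_iI_i}.$$
Integrate over the good $u$, use (3), and let $\epsilon\to0$.

*Positive side.* We use the van Trees inequality [6]. Consider a smooth one-parameter model with Fisher information $\mathcal I(s)$, and a smooth weight $\tau\ge0$ that vanishes at the ends of an interval. Every estimator $\hat q$ of a smooth function $z(s)$ satisfies
$$\int\mathbb E_s(\hat q-z(s))^2\tau(s)\,ds\ \ge\ \frac{(\int z'\tau)^2}{\int\mathcal I\tau+\int\tau'^2/\tau}.$$

Fix $u\in\mathcal J$. Let $\tau$ be a fixed smooth bump rescaled to $[u,(1+\epsilon)u]$, chosen so that
$$0\le\tau\le1,\qquad b:=\int\tau\ge(1-\epsilon)\epsilon u,\qquad\int\tau'^2/\tau\le C/u.$$
Take $z(s)=z(\mu^0+sv)$, so that $z'=(1+o(1))/\kappa$. For an agent $i$ and a round $t$, put $\hat q=\min\{\pi^t_{i,k},T^{-\epsilon/2}\}$. By part 2 of Lemma 1, the regret of this pair is at least $(1-o(1))\frac\kappa2(\hat q-z)^2$.

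We next bound the information. The inequality $\Psi_\mu(q)\ge c(q-z)^2$ and Cauchy–Schwarz show that each agent pulls arm $k$ at most $tz(s)+C\sqrt{tR(s)}$ times in expectation before round $t$. The score of the history is a martingale with one increment per pull of arm $k$. Thus
$$\mathcal I(s)\le(1+o(1))\Big(\sum_jI_j\Big)\big(tz(s)+C\sqrt{tR(s)}\big).$$

Suppose $t\ge L^4/u^3$. Then $\int\sqrt{tR}\,\tau\le\sqrt{tuL^3}=o(tu^2)$, and also $1/u=o(tu^2)$. The denominator in the van Trees inequality is therefore at most $(1+O(\epsilon))\,tub\sum_jI_j/\kappa$. So the regret of the pair $(i,t)$, integrated over $[u,(1+\epsilon)u]$, is at least
$$(1-O(\epsilon))\frac{\epsilon}{2t\sum_jI_j}.$$
Summing over $i$ and over $L^4/u^3\le t\le T$ gives
$$\int_u^{(1+\epsilon)u}R\ \ge\ (1-O(\epsilon))\frac{\epsilon\log(Tu^3)}{2\cdot\frac1N\sum_jI_j}.$$
Sum over a geometric grid of ratio $1+\epsilon$ in $\mathcal J$, compare with (3) for $\beta=3$, and let $\epsilon\to0$. ∎

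**Proof of Theorem 1.** Passing to a subsequence, we may assume $\mathrm{BR}_T=O(L^2)$. Fix compact sets $\mathcal K_k$ as in Section 4.1. At each of their points, define two directions:
$$v^-_{i,d}=\frac{\theta_d\,\mu_{i,k,d}(1-\mu_{i,k,d})}{\sigma_i\sqrt{A_k}},\qquad v^+_{i,d}=\frac{\theta_d\,\mu_{i,k,d}(1-\mu_{i,k,d})}{B_k}.$$
Both satisfy $\frac1N\sum_i\theta^\top v_i=1$. For $v^-$, every $I_i$ equals $1/A_k$. For $v^+$, the average of the $I_i$ is $1/B_k$.

These fields are smooth and transverse to the wall. For small $\delta$, each map $(\mu^0,u)\mapsto\mu^0+uv^\pm(\mu^0)$ is therefore injective on $\mathcal K_k\times[-\delta,\delta]$. In these coordinates, the prior is $(1+o_\delta(1))\,d\omega_k\,du$.

Take the half-tube $u<0$ of $v^-$ over all of $\mathcal K_k$. Take the half-tube $u>0$ of $v^+$ over its entry points. By Lemma 1, tubes of different walls can meet only near a common swap point, where $s_k$ and $s_{k'}$ have opposite signs. The half-tubes are thus disjoint for small $\delta$.

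For each line in one of these half-tubes, put
$$Y_T=L^{-2}\int_{\text{chosen half}}R+L^{-5/2}\int_{-\delta}^\delta R.$$
At horizons where the hypothesis of Lemma 2 fails, $Y_T\ge\sqrt L$. Hence $\liminf Y_T$ is at least $A_k/\beta_k$ on negative halves and at least $B_k/12$ on positive halves.

The second term of $Y_T$ has $\omega_k$-integral $O(\mathrm{BR}_T/L^{5/2})=o(1)$. By Fatou's lemma, $\liminf\mathrm{BR}_T/L^2$ is at least $1-o_\delta(1)$ times the expression (1) restricted to the sets $\mathcal K_k$. Let $\delta\to0$, and then let these sets exhaust the measures $\omega_k$. ∎

### A.4 Regret Bound for Posterior Sampling

We prove Lemma 3. Constants in this section do not depend on $\epsilon$ or $\mathcal K$.

**A margin.** Let $\mu$ be generic with support $S$. For $k\in S$, let $h_k$ be the distance from $\mu_k$ to the affine hull of the other means in $S$, with $h_k=1$ if $|S|=1$. Set
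$$h=\min\{1,\min_{k\in S}h_k\},\qquad\gamma=\min\Big\{1,\ \min_{k\in S}\pi_k^*h_k^2,\ h\min_{l\notin S}g_l\Big\},\qquad H=\min\{1/\gamma,T\}.$$
We claim that, with the convention $0/0=0$,
$$r_\mu(\pi)\ge c\gamma\sum_k\frac{(\pi_k-\pi_k^*)^2}{\pi_k+\pi_k^*}.\tag{4}$$

For $l\notin S$, the summand is $\pi_l$, and (2) bounds it by $Cr_\mu(\pi)/\gamma$. For $k\in S$, projecting onto the direction that realizes $h_k$ gives
$$h_k|\pi_k-\pi_k^*|\le|\mu\pi-x^*|+C\sum_{l\notin S}\pi_l.$$
This inequality is immediate when $|S|=1$. If the first term on the right is the larger, (2) bounds the summand by $Cr_\mu(\pi)/(\pi_k^*h_k^2)$. Otherwise, the summand is at most $|\pi_k-\pi_k^*|\le Cr_\mu(\pi)/(h_k\min_{l\notin S}g_l)$. This proves (4).

**A counting bound.** Let $n_{j,k}$ and $\hat\mu_{j,k}$ be agent $j$'s count and empirical mean for arm $k$ in the common data. Consider rounds in which all counts are at least $\ell$. At agent $j$'s $u$-th pull of arm $k$, we have $n_{j,k}\ge\max\{\ell,u-\ell\}\ge u/2$.

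Sample means form a reverse martingale. By Doob's inequality, their largest squared error over sample sizes at least $u/2$ has expectation at most $C/u$. Summing over pulls gives, for every $\mu$,
$$\mathbb E_\mu\sum_t\pi^t_{j,k}|\hat\mu_{j,k}-\mu_{j,k}|^2\le CL.\tag{5}$$

**Proof of part 1.** Let $\mu,\tilde\mu$ be generic, with optimal distributions $\pi,\tilde\pi$. Write
$$\delta_k=|\mu_k-\tilde\mu_k|,\quad d_k=|\pi_k-\tilde\pi_k|,\quad m_k=\min\{\pi_k,\tilde\pi_k\},\quad Z=r_\mu(\tilde\pi)+r_{\tilde\mu}(\pi).$$
Then
$$Z=[F(\tilde\mu\tilde\pi)-F(\mu\tilde\pi)]-[F(\tilde\mu\pi)-F(\mu\pi)].$$
Replace both displacements, $\tilde\mu\tilde\pi-\mu\tilde\pi$ and $\tilde\mu\pi-\mu\pi$, by $e=\sum_km_k(\tilde\mu_k-\mu_k)$. This changes the expression by at most $C\sum_k\delta_kd_k$.

What remains is a second difference of $F$. By (2), it is at most $C|e|\,|\mu\tilde\pi-\mu\pi|\le C|e|\sqrt Z$. Since $|e|^2\le\sum_km_k\delta_k^2$, we obtain
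$$Z\le C\sum_k(\delta_kd_k+m_k\delta_k^2).$$

Put $\Gamma=1/\min\{H(\mu),H(\tilde\mu)\}\le1$. The sum in (4) is at most $2$, so (4) gives
$$Z\ge c\Gamma\sum_k\frac{d_k^2}{2m_k+d_k}-\frac CT.$$
Subtract this lower bound from twice the upper bound. If $d_k\le m_k$, the resulting $k$-th term is at most $Cm_k\delta_k^2/\Gamma$, by completing the square in $d_k$. If $d_k>m_k$, it is at most $Cm_k\delta_k^2+d_k(C\delta_k-c\Gamma/3)$. Hence
$$Z\le\frac CT+C\sum_k\Big[\frac{m_k\delta_k^2}\Gamma+(\pi_k+\tilde\pi_k)\,\delta_k\mathbf 1\{\delta_k\ge c\Gamma\}\Big].\tag{6}$$

Now let $\mu$ be the true instance and $\tilde\mu$ an agent's posterior draw. Given the common data, they are independent and identically distributed. Put $\hat\mu_k=\frac1N\sum_j\hat\mu_{j,k}$. We have $\delta_k^2\le2|\mu_k-\hat\mu_k|^2+2|\tilde\mu_k-\hat\mu_k|^2$.

By Hoeffding's inequality and a union bound over counts, $\delta_k\le C\max_j\sqrt{L/n_{j,k}}$ except with probability $O(T^{-2})$. Substitute these two bounds into (6) and use the symmetry between $\mu$ and $\tilde\mu$. With $H=H(\mu)$, this yields
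$$\mathbb E\,r_\mu(\tilde\pi)\le\frac CT+C\sum_{j,k}\mathbb E\Big[\tilde\pi_k\Big(H|\hat\mu_{j,k}-\mu_{j,k}|^2+\sqrt{L/n_{j,k}}\ \mathbf 1\{n_{j,k}\le CLH^2\}\Big)\Big].$$

Given $\mu$ and the common data, all agents' draws have the same law. We may therefore replace $\tilde\pi_k$ by $\pi^t_{j,k}$. Now sum over $t$. By (5), the first term in parentheses contributes at most $CL\,\mathbb EH$. The second contributes at most
$$C\,\mathbb E\sum_{u\le CLH^2}\sqrt{L/u}\le CL\,\mathbb EH.$$
The initial rounds cost $O(L)$. ∎

**Proof of part 2.** For a nonempty set $S'$ of arms, let $x_{S'}$ maximize $F$ over the intersection of $\mathcal X$ with the affine hull of their means. For $k\notin S'$, put
$$\rho_{S',k}=\nabla F(x_{S'})^\top(\mu_k-x_{S'}).$$
Let $E_{S',k}$ be the set of generic instances with support $S'\cup\{k\}$ and $\pi_k^*h_k\le c_0$, where $c_0$ is a small constant. We first show that on this set
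$$|x^*-x_{S'}|\asymp\pi_k^*h_k,\qquad\rho_{S',k}\asymp\pi_k^*h_k^2.\tag{7}$$

The affine hull of $S'$ is at distance $\pi_k^*h_k$ from $x^*$. It lies in the tangent hyperplane at $x^*$, where $G(x^*)-G(x)\asymp|x-x^*|^2$ for $x\in\mathcal X$. This proves the first relation, and shows that $x_{S'}$ is interior to $\mathcal X$. So $\nabla G(x_{S'})$ is orthogonal to the hull, and
$$\pi_k^*\,\nabla G(x_{S'})^\top(\mu_k-x_{S'})=\big(\nabla G(x_{S'})-\nabla G(x^*)\big)^\top(x^*-x_{S'})\asymp|x^*-x_{S'}|^2 .$$
This proves the second relation.

Each $\rho_{S',k}$ is affine in the means of arm $k$, with gradient of norm $\asymp1$. By (7), the set $\{h\le t\}$ has Lebesgue measure $O(t^2)$. Thus $1/h$ is Lebesgue integrable, for any number of arms.

If $\pi_k^*h_k>c_0$, then $\pi_k^*h_k^2>c_0^2$. Consequently, almost everywhere,
$$\frac1\gamma\le C+C\sum_{S',k}\frac{\mathbf 1_{E_{S',k}}}{|\rho_{S',k}|}+\sum_k\frac{\mathbf 1\{s_k<0\}}{h(\mu_{-k})\,|s_k|}.$$
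Each summand has the form $\mathbf 1_EJ/|\rho|$, where $J=J(\mu_{-k})\ge1$ is integrable and $\rho$ is affine in arm $k$.

Fix $\mu_{-k}$ and a point $\mu^0$ with $\rho=0$. Along the normal line through $\mu^0$ in the means of arm $k$, consider
$$\frac1L\int f\,\mathbf 1_E\,\mathbf 1\{\mathrm{dist}(\mu,\mathcal K)\ge\lambda\}\ J\min\{1/|\rho|,T\}\,d\rho .$$
This is at most $CJ$, and its upper limit is at most $2Jf(\mu^0)$. It tends to zero if $\mu^0\in\mathcal K$, since then only $|\rho|\ge c\lambda$ contributes. It also tends to zero if $E$ does not accumulate at $\mu^0$ along the line.

Suppose $E=E_{S',k}$ does accumulate there. Then $|S'|<D$, so apart from a null set of $\mu^0$, the height $h_k$ has a positive limit along the line. By (7), $\pi_k^*\to0$ and $x^*\to x_{S'}$. Hence $x_{S'}$ lies in the convex hull of $S'$ and satisfies the optimality conditions for all arms other than $k$. This means that $x_{S'}=x_{-k}$ and $\rho=s_k$.

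So only points of wall $k$ outside $\mathcal K$ contribute in the limit. The reverse Fatou lemma gives
$$\limsup\frac1L\,\mathbb E\big[H\mathbf 1\{\mathrm{dist}(\mu,\mathcal K)\ge\lambda\}\big]\le C\sum_k\int_{\mathcal K_k^c}\frac{d\omega_k}{h(\mu_{-k})}.$$
The right side is finite for $\mathcal K=\emptyset$, which proves $\mathbb EH=O(L)$. It tends to zero as the sets $\mathcal K_k$ exhaust the measures $\omega_k$. ∎

### A.5 Regret Bound for Test-and-Track

**Proof of Lemma 4.** By compactness, the estimates of Lemma 1 are uniform over $\mathcal K$. Consider one pass, call its arm $k$, and write $y=y(\mu)=(1+o(1))s_k$. We draw the reward sequences of the pass in advance, so $\hat y_m$ and $q_m$ are defined whether or not epoch $m$ is reached.

*Estimation.* For large $T$, all $m$ and all $x\ge0$, we claim that
$$\mathbb P(|\hat y_m-y|\ge x)\le Ce^{-n_mx^2/(2V)},\qquad\mathbb E(\hat y_m-y)^2\le V/n_m.\tag{8}$$

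Clipping reduces the error, and lets us assume $x\le2C_0\lambda$. Let $e_l$ be the error in the estimated centered mean of arm $l$. Since $\nabla y(\mu^0)=\nabla s_k(\mu^0)$, the error before clipping is
$$\theta^\top e_k+O\Big(\lambda|e_k|+|e_k|^2+\sum_{l\in S}|e_l|\Big).$$

The first term is a sum of independent centered variables of size $O(1/n_m)$. Its variance is at most $(1+o(1))V/((1+\epsilon)n_m)$. By Bernstein's inequality, its absolute value exceeds $(1-\epsilon/4)x$ with probability at most $2e^{-n_mx^2/(2V)}$.

By Hoeffding's inequality, the remainder exceeds $\epsilon x/4$ with probability at most
$$C\exp\big(-cn_mx^2\min\{\lambda^{-2},x^{-1},L^{1/6}\}\big).$$
The minimum tends to infinity. The remainder also has second moment $o(1/n_m)$. This proves (8).

*Epoch lengths.* Put $n_{-1}=0$. Given the past, agent $i$'s waiting time for its remaining pulls of arm $k$ is dominated by a negative binomial variable. This variable has mean $(1+o(1))(n_m-n_{m-1})/q_m$ and relative standard deviation $o(1)$.

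The arms of $S$ need $O(L^{1/6}(n_m-n_{m-1}))$ expected rounds. This is negligible in comparison, because $q_m=O(L^{-1/5})$. So the conditional expected length of epoch $m$ is at most
$$(1+o(1))\frac{n_m-n_{m-1}}{q_m}+\ell.\tag{9}$$

There are $O(L)$ epochs, and each round has rate cost $O(\lambda)$. The terms $\ell$ therefore cost $o(L^2)$ in total. Epoch $0$ costs $O(L^{3/2})$. We omit both contributions below.

We repeatedly use that, for fixed $a>0$,
$$\sum_{n_m\le x}n_m^a=O(x^a),\qquad\sum_mn_m^ae^{-cn_my^2}=O(|y|^{-2a}).$$
In Steps 1–5 we assume $|y|\ge T^{-1/\beta}$, and we put $\bar n=4\sqrt L/y^2$.

*Step 1: dropping the arm.* If $y<0$, dropping has no rate cost. If $y>0$, then (8) bounds the probability of dropping by
$$C\sum_me^{-\Lambda_m-cn_my^2}\le\frac CT\sum_mn_m^{\beta/2}e^{-cn_my^2}\le\frac C{Ty^\beta}.$$
Dropping then costs at most $NT\Psi_\mu(0)\le CTy^{\beta-1}$. Its expected cost is $O(1/y)$.

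*Step 2: a test pass with $y>0$.* By (9) and Lemma 1, epoch $m$ costs $O(\sqrt{n_m}+y^2n_m^{3/2})$ at an entry point and $O(yn_m/\lambda)$ at a swap point.

If $n_{m-1}\ge\bar n$, the preceding acceptance threshold is at most $y/2$. Epoch $m$ is then reached with probability at most $Ce^{-cn_my^2}$. The total cost is $O(L^{3/4}/y)$.

*Step 3: a test pass with $y<0$.* Let
$$n^*=2V(1+\epsilon)^2\,\frac{\log(T|y|^\beta)+\sqrt L}{y^2}.$$
If $n_m\ge n^*$, then $n_m\ge y^{-2}$, so $\Lambda_m\le\log(T|y|^\beta)$. It follows that $\sqrt{2V\Lambda_m/n_m}\le|y|/(1+\epsilon)$. By (8), epoch $m+1$ is then reached with probability at most $Ce^{-cn_my^2}$.

Writing $P_m$ for the probability of reaching epoch $m$, we get
$$\sum_{m\ge1}(n_m-n_{m-1})P_m\le(1+\epsilon)n^*+O(y^{-2}).$$
The linear term in part 1 of Lemma 1 costs $(1+o(1))N|y|$ times this sum. At an entry point, the quadratic term costs $O(\sum_{m\ge1}\sqrt{n_m}P_m)=O(\sqrt L/|y|)$. Since $NV=(1+\epsilon)A_k$, the total is at most
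$$(1+O(\epsilon))\frac{2A_k\log(T|y|^\beta)}{|y|}+O\Big(\frac{\sqrt L}{|y|}\Big).$$
For every $y<0$, however small, (8) also shows that the pass accepts with probability at most $\xi=CLe^{-c\sqrt L}$.

*Step 4: a tracking pass with $y<0$.* Here $q_m\le|\hat y_{m-1}-y|/\kappa+n_m^{-1/2}$. By (8), (9) and Cauchy–Schwarz, epoch $m$ costs at most $C(n_m|y|+\sqrt{n_m})\sqrt{P_m}$.

The bound on $P_m$ from Step 3 applies with this pass's $V$. It gives a total of $O(L/|y|)$. The pass is entered with probability at most $\xi$, so it contributes $O(1/|y|)$.

*Step 5: a tracking pass with $y>0$.* Let $z=y/\kappa$. By (9) and part 2 of Lemma 1, epoch $m\ge1$ costs at most
$$(1+o(1))\,\frac{N\kappa}2\,\epsilon n_{m-1}\ \mathbb E\frac{(q_m-z)^2}{q_m}.$$
We consider three ranges.

* **$n_{m-1}<\bar n$.** Bound the ratio by $q_m+z^2\sqrt{n_m}$, and use $\mathbb Eq_m\le z+Cn_m^{-1/2}$. These epochs cost $O(L^{3/4}/y)$ in total.
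* **$\bar n\le n_{m-1}\le Ty$.** On the event $\hat y_{m-1}\ge(1-\epsilon)y$, we have $q_m=\hat y_{m-1}/\kappa$. The ratio is then at most $(\hat y_{m-1}-y)^2/((1-\epsilon)\kappa y)$. By (8), this event contributes at most $(1+O(\epsilon))\epsilon B_k/(2y)$ per epoch. There are at most $1+\log(Ty^3)/\log(1+\epsilon)$ such epochs. The complementary event has probability at most $Ce^{-cn_my^2}$. On it $q_m\le z$, so the ratio is at most $z^2\sqrt{n_m}$, and its total contribution is $O(1/y)$.
* **$n_{m-1}>Ty$.** Bound the length of the epoch by $T$ instead. It then costs at most $CT\,\mathbb E(q_m-z)^2\le CT/n_m$. These terms sum to $O(1/y)$.

Altogether, the pass costs at most
$$(1+O(\epsilon))\frac{B_k\log(Ty^3)}{2y}+O\Big(\frac{L^{3/4}}y\Big).$$

*Step 6: combining the passes.* Choose $C_1$ so that $|s_k|\ge C_1T^{-1/\beta}$ implies $|y|\ge T^{-1/\beta}$ in every pass.

At an entry point, the leading term comes from Step 3 if $s_k<0$, and from Step 5 if $s_k>0$. At a swap point, exactly one of $s_k$ and $s_{k'}$ is negative. The pass for that arm gives the leading term, by Step 3, and the other pass is covered by Step 2. Both passes accept with probability at most $\xi=o(1)$.

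We now replace $y$ by the corresponding $s_l$, and evaluate $A_l$ and $B_l$ at $\mu$ instead of $\mu^0$. This changes the leading term by a factor $1+o(1)$ and an additive $O(1/|s_k|)$. The first bound of the lemma follows.

*Step 7: instances very close to the wall.* Let $|s_k|<C_1T^{-1/\beta}$. At a swap point, each round costs $O(|s_k|)$, so the total is $O(T^{1/2})$.

At an entry point, a round at rate $q$ costs $O(q^2+y^2)$. The terms $y^2$ sum to $O(T^{1/3})$. The terms $q^2$ of epoch $m$ contribute at most $C\min\{n_m\mathbb Eq_m,\ T\,\mathbb Eq_m^2\}$, and $\mathbb Eq_m^2\le C(y^2+1/n_m)$. Use the first bound when $n_m\le T^{2/3}$, and the second otherwise. Each of the $O(L)$ epochs then contributes $O(T^{1/3})$. ∎

**Proof of Theorem 2.** Step 1 of the algorithm costs $O(L^{3/2})$. By Hoeffding's inequality, its estimate is within $\lambda$ of $\mu$ except with probability $C\exp(-cL^{11/10})\le T^{-2}$. When it is within $\lambda$, either $|\mu-\mu^0|\le3\lambda$, or posterior sampling is called and $\mathrm{dist}(\mu,\mathcal K)\ge\lambda$.

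Playing $\pi(q,\check\mu)$ instead of the constrained maximizer $\pi(q,\mu)$ costs at most a constant times their squared distance. Since $\pi(0,\mu)$ does not depend on $\mu_k$, this extra cost is at most
$$C\sum_{l\in S}|\check\mu_l-\mu_l|^2+Cq^2|\check\mu_k-\mu_k|^2 .$$
In that round, every agent pulls each arm of $S$ with probability at least $c$, and arm $k$ with probability at least $cq$. By (5), these extra costs total $O(L)$.

Each $s_k$ has a bounded density. The error terms of Lemma 4, including its second case, therefore integrate to $o(L^2)$.

For the leading terms, fix $\mu_{-k}$ and integrate over the level sets of $s_k$. We have $\int_{T^{-1/\beta}}^1\log(Tu^\beta)\,du/u=L^2/(2\beta)$, and any range of $u$ bounded away from zero contributes only $O(L)$. Continuity of $f$ and bounded convergence give
$$\sum_k\mathbb E\,U_k=(C^*+o(1))L^2 .$$

Finally, apply part 1 of Lemma 3 to the prior conditioned on calling posterior sampling. That subroutine contributes at most
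$$CL\Big(\mathbb E\big[H\mathbf 1\{\mathrm{dist}(\mu,\mathcal K)\ge\lambda\}\big]+o(1)\,\mathbb EH\Big),$$
with $C$ independent of $\epsilon$ and $\mathcal K$. By part 2 of Lemma 3, this is at most $\zeta L^2/2$ for suitable $\mathcal K$ and large $T$. Choosing $\epsilon$ small proves the upper bound, and Theorem 1 gives the matching lower bound. ∎

### A.6 Proof of Proposition 1

Following [7], we commit to an arm once it is certified as the best in one objective. Let $g^\dagger$ be the largest, over objectives, of the difference between the two highest centered means.

Keep a candidate set for each objective, initially containing all arms. In phase $m\ge1$, every agent pulls every arm in the union of these sets $\lceil C4^mL\rceil$ times. It then pulls candidates for $\ell$ more rounds. With probability $1-O(T^{-2})$, in every phase $m$ all coordinates of these centered means are estimated within $2^{-m-1}$.

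From each set, remove the arms whose estimate in that objective is more than $2^{-m}$ below the best estimate in the set. If some set becomes a singleton, play its arm until the horizon.

On this event, the best arm in each objective survives, and it has zero Pareto gap. Every survivor of phase $m$ is within $2^{1-m}$ of the best arm in some objective, which also bounds its Pareto gap. Phase $m$ therefore costs $O(2^mL)$. The procedure stops once $2^{1-m}<g^\dagger$, so its regret is $O(L/g^\dagger)$.

The event $g^\dagger\le t$ requires two arms within $t$ of each other in each of the $D$ objectives. Since $f$ is bounded, this event has probability $O(t^D)$. For $D\ge2$, it follows that $\mathbb E[1/g^\dagger]<\infty$. ∎
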